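# ON AN ACCELERATED MULTIRATE EXTRAGRADIENT METHOD FOR CONSTRAINED CONVEX MINIMIZATION PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2013, Ceng and Chou [*Taiwanese J. Math.*, 17(3) (2013), 911-936] proved strong convergence of a hybrid-extragradient method to the nearest common solution of a smooth convex minimization problem, a variational inclusion and a fixed point problem. We reach the same limit by a new method, which allows monotone Lipschitz operators and Lipschitz pseudocontractions. When a common solution exists, the last iterate has objective error $O(N_0^{-2})$ after $N_0$ gradient evaluations, and residual $O(N_i^{-1/2})$ in the $i$-th remaining problem after $N_i$ steps on that problem. The counts may be in any fixed rational proportion, and on each fixed problem both rates hold with $o$ in place of $O$. For a fixed number of problems, all the resulting evaluation counts are simultaneously optimal, up to constants, among deterministic methods in infinite dimension. A variant with half-space cuts needs no common solution. Given the problem constants and a ball meeting the solution set of the remaining problems, it finds a point with small residuals whose objective value is at most $\varepsilon$ above the minimum on that part of the set, at the cost of one logarithmic factor.

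*2020 Mathematics Subject Classification*: 47H05, 47J25, 65K05, 90C25.

*Key words and phrases*: Constrained convex minimization, Variational inclusion, Pseudocontraction, Acceleration, Oracle complexity, Strong convergence.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $P_C$ is the metric projection and $\mathcal N_C$ is the normal cone mapping. For a convex function $f:C\to\mathbf R$, we write $\Omega$ for its set of minimizers and $f^*$ for its infimum. For $\Phi:C\to H$ and a maximal monotone mapping $M$, put
$$\mathrm{VI}(C,\Phi,M)=\{u\in C:0\in\Phi u+Mu\},\qquad J_{M,\lambda}=(I+\lambda M)^{-1}.$$
We call $\Phi$ $\alpha$-inverse strongly monotone if $\langle\Phi u-\Phi w,u-w\rangle\ge\alpha\|\Phi u-\Phi w\|^2$ on $C$. A mapping $S:C\to C$, with fixed point set $F(S)$, is a pseudocontraction if $I-S$ is monotone. It is $\kappa$-strict, $0\le\kappa<1$, if $I-S$ is $\frac{1-\kappa}2$-inverse strongly monotone.

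In 2006, Nadezhkina and Takahashi [13] obtained strong convergence by following each extragradient step with a hybrid projection. In 2011, Xu [21] gave a hybrid version of the gradient-projection method. In 2013, Ceng and Chou extended these ideas to three simultaneous problems.

**Theorem 1.1** (see [5, Theorem 3.1]). *Suppose that $\nabla f$ is $L$-Lipschitz, $\Phi$ is $\alpha$-inverse strongly monotone, $M$ is maximal monotone with domain $C$, $S$ is a $\kappa$-strict pseudocontraction, and $\Gamma=F(S)\cap\Omega\cap\mathrm{VI}(C,\Phi,M)\neq\emptyset$. From $x_0=x\in C$, iterate*
$$\begin{cases}
y_n=P_C(x_n-\lambda_n\nabla f(x_n)),\quad t_n=P_C(x_n-\lambda_n\nabla f(y_n)),\\
\hat t_n=J_{M,\mu_n}(t_n-\mu_n\Phi t_n),\quad z_n=(1-\alpha_n-\hat\alpha_n)x_n+\alpha_n\hat t_n+\hat\alpha_nS\hat t_n,\\
C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\},\quad Q_n=\{z\in C:\langle x_n-z,x-x_n\rangle\ge0\},\\
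x_{n+1}=P_{C_n\cap Q_n}x,
\end{cases}$$
*where $\lambda_n$, $1/L-\lambda_n$, $\mu_n$, $\alpha_n-\kappa$ and $\hat\alpha_n$ have positive infima, $\mu_n\le2\alpha$ and $\alpha_n+\hat\alpha_n\le1$. Then $x_n,y_n,z_n\to P_\Gamma x$.*

Ke and Ma [8] later gave another strongly convergent scheme for three such problems. Theorem 1.1 provides no rate, and the fast rates known to us concern a single problem.

For minimization alone, Nesterov's rate $O(n^{-2})$ [15] is optimal [6, 14]. Attouch, Chbani and Riahi [2] combined it with strong convergence to the minimum norm solution in continuous time. Recently Shehu [18] obtained strong convergence of an inertial forward-backward method at the corresponding critical Tikhonov exponent. For one nonexpansive mapping or one monotone Lipschitz equation, anchoring gives the optimal residual $O(1/n)$ [12, 17, 22].

The closest results on separate evaluation counts are the sliding methods of Lan and Ouyang [11] and of Kovalev and Borodich [9]. They bound a gap function of one variational inequality whose operator is a sum. This does not control the individual problems: if $\Phi_1$ is a nonzero skew linear operator and $\Phi_2=-\Phi_1$, every point is a zero of the sum.

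In this paper we show that the additional problems need not slow down the minimization. Each problem can be solved at the best possible rate in its own number of evaluations, by one strongly convergent sequence. We assume the following, with $m\ge1$.

**(H1)** $f$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz on $C$.

**(H2)** For $1\le i\le m$, the mapping $\Phi_i:C\to H$ is monotone and $K_i$-Lipschitz, and $M_i$ is maximal monotone with $D(M_i)\subset C$.

Put $Z=\bigcap_{i=1}^m\mathrm{VI}(C,\Phi_i,M_i)$ and $\Gamma=\Omega\cap Z$. Fixed point problems are included by taking $\Phi_i=I-S$ and $M_i=\mathcal N_C$. The index $i=0$ will refer to $f$.

**The algorithm.** Choose $x\in C$, positive integers $\nu_0,\dots,\nu_m$ (the frequencies) and step sizes $\lambda_k^i>0$. For $k\ge1$ set
$$a_k=k^3-(k-1)^3,\qquad \tau_k=\frac{a_k}{k^3},\qquad I_k^i=\Big[\frac{(k-1)^3}{\nu_i^3},\frac{k^3}{\nu_i^3}\Big).$$
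We construct a step function $z:[0,\infty)\to C$. Its mean value over $I^i_k$ is denoted by $z_k^i$, and $z_0^i=y_0^i=x$. For $s\ge0$, let $k_i$ be the index with $s\in I^i_{k_i}$, and put
$$z(s)=P_C\left(\frac{\sum_{i=0}^m\nu_i^2a_{k_i}^{-1}\,\big(x+k_iz^i_{k_i-1}-d^i_{k_i}\big)}{\sum_{i=0}^m\nu_i^2a_{k_i}^{-1}\,(k_i+1)}\right).\tag{1.1}$$
For $i=0$, the vectors $d_k^0$ are given by
$$\begin{cases}
u_k^0=(1-\tau_k)y^0_{k-1}+\tau_kz^0_{k-1},\\
d_k^0=\frac19\lambda_k^0a_k\nabla f(u_k^0),\\
y_k^0=(1-\tau_k)y^0_{k-1}+\tau_kz^0_k.
\end{cases}\tag{1.2}$$
For $i\ge1$, start with $v_0^i=d_1^i=0$ and, omitting the index $i$, put
$$\begin{cases}
u_k=(1-\tau_k)y_{k-1}+\tau_kz_k,\\
y_k=J_{M,\lambda_k}\big(u_k-\lambda_k\Phi u_k+\lambda_k(1-\tau_k)v_{k-1}\big),\\
h_k=\tau_k^{-1}\big(u_k-y_k-\lambda_k(\Phi u_k-\Phi y_k)\big),\\
v_k=(1-\tau_k)v_{k-1}+\tau_k\lambda_k^{-1}h_k,\\
d_{k+1}=(k+1)h_k.
\end{cases}\tag{1.3}$$
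With $N_i=n\nu_i$, the $n$-th iterate is
$$x_n=\frac1{n^3}\int_0^{n^3}z(s)\,ds=\frac1{N_i^3}\sum_{k=1}^{N_i}a_kz_k^i\qquad(0\le i\le m).\tag{1.4}$$

The scheme is explicit, because $z^i_{k-1}$ and $d_k^i$ depend only on the values of $z$ to the left of $I_k^i$. The function $z$ is constant between consecutive endpoints of the intervals, and all the points $z^i_k,u_k^i,y_k^i$ lie in $C$. Computing $x_n$ takes $N_0$ gradients, $2N_i$ values of $\Phi_i$, $N_i$ resolvents of $M_i$ and at most $\sum_iN_i$ projections onto $C$. Only $O(m)$ vectors are stored. When all $\nu_i=1$, formula (1.1) becomes
$$z_k=P_C\Big(\frac1{k+1}\Big(x+kz_{k-1}-\frac1{m+1}\sum_{i=0}^md_k^i\Big)\Big).$$

Several ingredients are borrowed. The anchor $x$ is Halpern's [7], and (1.2) is Nesterov's step in the form of [3]. Step (1.3) modifies Tseng's step [19], and evaluating at running averages to control the last iterate goes back at least to [16]. The coupling of fast and slow steps through averages and proximal terms is related to [9, 11] and to Zhang and Jaillet [23]. The main new estimate is Step 3 in Section 3. It bounds every individual residual at the same average (1.4) that accelerates $f$.

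Section 3 contains the convergence theorem. Section 4 proves optimality of the evaluation counts and treats the case in which $\Omega\cap Z$ may be empty.

## 2. PRELIMINARIES

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. We use the following standard facts; see [4]. The projection satisfies
$$\langle P_Cw-w,P_Cw-p\rangle\le0\qquad(w\in H,\ p\in C).\tag{2.1}$$
Resolvents are nonexpansive, and $J_{\mathcal N_C,\lambda}=P_C$. A monotone mapping $B$ is maximal if $I+\mu B$ is onto for some $\mu>0$. In that case $B^{-1}0$ is closed and convex, and $v_n\in By_n$, $y_n\rightharpoonup y$, $v_n\to0$ imply $0\in By$. Under (H1), for $u,w\in C$,
$$0\le D_f(u,w):=f(u)-f(w)-\langle\nabla f(w),u-w\rangle\le\tfrac L2\|u-w\|^2.\tag{2.2}$$
The first inequality shows that $f$ is weakly lower semicontinuous on $C$.

For fixed $\mu_i\in(0,\frac1{2K_i}]$, the residual of the $i$-th inclusion is
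$$r_i(u)=\|u-J_{M_i,\mu_i}(u-\mu_i\Phi_iu)\|\qquad(u\in C).$$
It vanishes exactly on $\mathrm{VI}(C,\Phi_i,M_i)$.

**Lemma 2.1.** *Assume (H2), fix $i$ and omit it from the notation. Put $B=\Phi+M$.*

(i) *$B$ is maximal monotone.*

(ii) *If $u_n\in C$, $u_n\rightharpoonup u$ and $r(u_n)\to0$, then $0\in Bu$.*

(iii) *If $u\in C$ and $v\in By$, then $r(u)\le\frac32\|u-y\|+\|u-y-\mu v\|$.*

*Proof.* (i) For $w\in H$, the mapping $u\mapsto J_{M,\mu}(w-\mu\Phi u)$ is a $\frac12$-contraction of $C$. Its fixed point satisfies $w\in u+\mu Bu$.

(ii) Put $y_n=J_{M,\mu}(u_n-\mu\Phi u_n)$. Then $y_n\rightharpoonup u$, and the vectors $\mu^{-1}(u_n-y_n)+\Phi y_n-\Phi u_n\in By_n$ tend to $0$.

(iii) We have $y=J_{M,\mu}(y+\mu v-\mu\Phi y)$. Therefore
$$r(u)\le\|u-y\|+\|u-y-\mu v\|+\mu K\|u-y\|.\qquad∎$$

The numbers $a_k=3k^2-3k+1$ increase and satisfy $a_k\le3k^2$, so $\tau_k\le3/k$. The numbers $a_k/(k+1)=3k-6+7/(k+1)$ also increase. Since $\sum_{k\le N}a_k=N^3$, convexity gives, for any vectors $w_k$,
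$$\Big(\frac1{N^3}\sum_{k=1}^Na_k\|w_k\|\Big)^2\le\frac3{N^2}\sum_{k=1}^Nk\|w_k\|^2\le\frac3N\sum_{k=1}^N\|w_k\|^2.\tag{2.3}$$

**Lemma 2.2.** (i) *If $c_1\ge\dots\ge c_N\ge0$, $\Psi_0=0$ and $\Psi_k\ge0$, then $\sum_{k=1}^Nc_k(\Psi_k-\Psi_{k-1})\ge c_N\Psi_N$.*

(ii) *If real numbers $b_k$ satisfy $\limsup_k k^{-3}\sum_{j\le k}a_jb_j\le0$, then $\limsup_NN^{-1}\sum_{k\le N}b_k\le0$.*

*Proof.* Part (i) is summation by parts. For (ii), let $\eta>0$. The sums $T_k=\sum_{j\le k}a_j(b_j-\eta)$ are bounded above by some $T$. As $a_1=1$,
$$\sum_{k=1}^N(b_k-\eta)=\frac{T_N}{a_N}+\sum_{k=1}^{N-1}\Big(\frac1{a_k}-\frac1{a_{k+1}}\Big)T_k\le T.$$
Divide by $N$, let $N\to\infty$, and then let $\eta\to0$. ∎

## 3. STRONG CONVERGENCE THEOREM

We now prove strong convergence of (1.1)-(1.4), together with a rate for each problem.

**Theorem 3.1.** *Assume (H1), (H2) and $\Gamma\ne\emptyset$. Let $x\in C$ and the positive integers $\nu_0,\dots,\nu_m$ be arbitrary, and put $R=\mathrm{dist}(x,\Gamma)$ and $N_i=n\nu_i$. Let $\{x_n\}$ be generated by (1.1)-(1.4), where for all $k\ge1$:*

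(i) *$\lambda_k^i\ge\lambda^i_{k+1}\ge\mu_i>0$ for $0\le i\le m$, with $\mu_i\le\frac1{2K_i}$ for $i\geq1$;*

(ii) *$2\lambda_k^0D_f(y_k^0,u_k^0)\le\|y_k^0-u_k^0\|^2$;*

(iii) *$2\lambda_k^i\|\Phi_iu_k^i-\Phi_iy_k^i\|\le\|u_k^i-y_k^i\|$ for $1\le i\le m$.*

*Then $x_n\to P_\Gamma x$. For every $n\ge1$ and $1\le i\le m$,*
$$f(x_n)-f^*\le\frac{9(m+1)R^2}{\mu_0N_0^2},\qquad r_i(x_n)^2\le\frac{50(m+1)R^2}{N_i}.\tag{3.1}$$
*Moreover, $N_0^2(f(x_n)-f^*)\to0$ and $N_i\,r_i(x_n)^2\to0$ as $n\to\infty$.*

By (2.2) and (H2), conditions (i)-(iii) always hold for the constant steps
$$\lambda_k^0=\mu_0=\frac1L,\qquad\lambda_k^i=\mu_i=\frac1{2K_i}\quad(i\ge1).\tag{3.2}$$

*Proof.* The set $\Gamma$ is closed and convex by Lemma 2.1(i) and (2.2). Let $p=P_\Gamma x$, and define
$$W_N^i=2\sum_{k=1}^N\langle d_k^i,z_k^i-p\rangle+\sum_{k=1}^Nk\|z_k^i-z_{k-1}^i\|^2+(N+1)\|z_N^i-p\|^2 .$$
The argument has five steps. We drop the index $i$ whenever it is fixed.

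**Step 1.** We claim that, for every $n\geq1$,
$$\sum_{i=0}^m\frac1{N_i}\Big(W^i_{N_i}+\sum_{k=1}^{N_i}\|z_k^i-x\|^2\Big)\le\sum_{i=0}^m\Big(1+\frac1{N_i}\Big)R^2\le2(m+1)R^2.\tag{3.3}$$
By (1.1) and (2.1), for every $s\ge0$,
$$\sum_{i=0}^m\frac{\nu_i^2}{a_{k_i}}\big\langle(k_i+1)z(s)-k_iz^i_{k_i-1}-x+d^i_{k_i},\,z(s)-p\big\rangle\le0 .$$
Integrate over $[0,n^3)$. For each $i$ this interval is the disjoint union of $I_1^i,\dots,I^i_{N_i}$. On $I_k^i$, which has length $a_k/\nu_i^3$, the $i$-th inner product is a fixed convex quadratic function of $z(s)$. Applying Jensen's inequality on each $I_k^i$ and dividing by $n$, we get
$$\sum_{i=0}^m\frac1{N_i}\sum_{k=1}^{N_i}\big\langle k(z_k^i-z^i_{k-1})+z_k^i-x+d_k^i,\,z_k^i-p\big\rangle\le0.\tag{3.4}$$
For each $i$,
$$\begin{aligned}2\langle k(z_k-z_{k-1})+z_k-x,z_k-p\rangle={}&(k+1)\|z_k-p\|^2-k\|z_{k-1}-p\|^2\\&+k\|z_k-z_{k-1}\|^2+\|z_k-x\|^2-R^2 .\end{aligned}$$
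Since $z_0=x$, twice the inner sum in (3.4) equals $W^i_{N_i}+\sum_{k\le N_i}\|z^i_k-x\|^2-(N_i+1)R^2$. This proves (3.3).

**Step 2.** We claim that
$$W^0_{N_0}\ge\tfrac29\mu_0N_0^3\,(f(x_n)-f^*).\tag{3.5}$$
Take $i=0$, and let $l_k(w)=f(u_k)+\langle\nabla f(u_k),w-u_k\rangle$. This function is affine, $l_k\le f$ on $C$, and $f(y_k)=l_k(y_k)+D_f(y_k,u_k)$. From $k^3y_k=(k-1)^3y_{k-1}+a_kz_k$ we obtain $y_{N_0}=x_n$ and
$$k^3f(y_k)\le(k-1)^3f(y_{k-1})+a_kl_k(z_k)+k^3D_f(y_k,u_k).\tag{3.6}$$
Put $\Psi_k=k^3(f(y_k)-f^*)\ge0$. We have
$$l_k(z_k)\le f^*+\langle\nabla f(u_k),z_k-p\rangle,\qquad y_k-u_k=\tau_k(z_k-z_{k-1}),\qquad k^3\tau_k^2\le9k.$$
Hence (3.6) and condition (ii) give
$$\tfrac29\lambda_k(\Psi_k-\Psi_{k-1})\le2\langle d_k,z_k-p\rangle+k\|z_k-z_{k-1}\|^2 .$$
Summing and using condition (i) and Lemma 2.2(i) yields (3.5).

**Step 3.** We claim that
$$W^i_{N_i}\ge\tfrac1{25}N_i^2\,r_i(x_n)^2\qquad(1\le i\le m).\tag{3.7}$$
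Fix $i\ge1$, and write $N=N_i$, $B=\Phi+M$ and $e_k=(u_k-y_k)/\tau_k$. The definition of $y_k$ gives
$$\lambda_k^{-1}(u_k-y_k)-\Phi u_k+(1-\tau_k)v_{k-1}\in My_k .$$
Adding $\Phi y_k$ shows that $v_k\in By_k$ for $k\ge1$. By (1.3),
$$k^3v_k-(k-1)^3v_{k-1}=\frac{a_k}{\lambda_k}h_k,\qquad k^3y_k-(k-1)^3y_{k-1}=a_k(z_k-e_k),\tag{3.8}$$
and condition (iii) reads
$$\|h_k-e_k\|\le\tfrac12\|e_k\|.\tag{3.9}$$

Now put $\Psi_k=k^3\langle v_k,y_k-p\rangle$. Then $\Psi_0=0$, and $\Psi_k\ge0$ because $0\in Bp$. Subtract $a_kp$ from the second identity in (3.8) and take the inner product with the first. Expanding, we find
$$\frac{a_k^2}{\lambda_k}\langle h_k,z_k-e_k-p\rangle=a_k(\Psi_k-\Psi_{k-1})+k^3(k-1)^3\langle v_k-v_{k-1},y_k-y_{k-1}\rangle .$$
The last term vanishes for $k=1$ and is nonnegative for $k\ge2$ by monotonicity. The numbers $c_k=(k+1)\lambda_k/a_k$ decrease, so Lemma 2.2(i) gives
$$\sum_{k=1}^N(k+1)\langle h_k,z_k-e_k-p\rangle\ge\sum_{k=1}^Nc_k(\Psi_k-\Psi_{k-1})\ge0.\tag{3.10}$$

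Completing squares, we also have
$$\begin{aligned}2\langle h_k,z_{k+1}-p\rangle+\|z_{k+1}-z_k\|^2&\ge2\langle h_k,z_k-p\rangle-\|h_k\|^2\qquad(k<N),\\ \|z_N-p\|^2&\ge2\langle h_N,z_N-p\rangle-\|h_N\|^2 .\end{aligned}$$
Multiply these by $k+1$ and $N+1$, respectively, and add them. Since $d_1=0$ and $d_{k+1}=(k+1)h_k$, it follows from (3.10) and (3.9) that
$$\begin{aligned}W_N&\ge\sum_{k=1}^N(k+1)\big(2\langle h_k,z_k-p\rangle-\|h_k\|^2\big)\\&\ge\sum_{k=1}^N(k+1)\big(2\langle h_k,e_k\rangle-\|h_k\|^2\big)\\&=\sum_{k=1}^N(k+1)\big(\|e_k\|^2-\|h_k-e_k\|^2\big)\ge\frac34\sum_{k=1}^Nk\|e_k\|^2 .\end{aligned}$$
Let $E=N^{-3}\sum_{k\le N}a_k\|e_k\|$. By (2.3), $E^2\le4W_N/N^2$.

Finally, summing (3.8) and using (1.4), we get
$$x_n-y_N=\frac1{N^3}\sum_{k=1}^Na_ke_k,\qquad x_n-y_N-\mu v_N=\frac1{N^3}\sum_{k=1}^Na_k\Big(e_k-\frac\mu{\lambda_k}h_k\Big).$$
As $\mu\le\lambda_k$, the vector $e_k-(\mu/\lambda_k)h_k$ is a convex combination of $e_k$ and $e_k-h_k$. Its norm is therefore at most $\|e_k\|$, and both displayed vectors have norm at most $E$. Lemma 2.1(iii) gives $r(x_n)\le\frac52E$, which proves (3.7).

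**Step 4.** We claim that (3.1) holds and that
$$\limsup_{n\to\infty}\langle x-p,x_n-p\rangle\le0.\tag{3.11}$$
By Steps 2 and 3, every $W^i_{N_i}$ is nonnegative. So (3.3) implies, for each $i$,
$$W^i_{N_i}+\sum_{k=1}^{N_i}\|z_k^i-x\|^2\le2(m+1)R^2N_i.\tag{3.12}$$
Together with (3.5) and (3.7), this gives (3.1).

By (1.4), (2.3) and (3.12), the sequence $\{x_n\}$ is bounded. By (3.1), weak lower semicontinuity of $f$ and Lemma 2.1(ii), each of its weak cluster points $u$ lies in $\Gamma$. Since $p=P_\Gamma x$, such a point satisfies $\langle x-p,u-p\rangle\le0$. This proves (3.11).

**Step 5.** We claim that $x_n\to p$ and that $W^i_{N_i}/N_i\to0$ for every $i$.

Put $b_k^i=\langle x-p,z_k^i-p\rangle$. By (3.12), $b_k^i=O(\sqrt k)$. Thus, for $n\nu_i\le k<(n+1)\nu_i$,
$$\sum_{j=1}^ka_jb_j^i=(n\nu_i)^3\langle x-p,x_n-p\rangle+O(k^{5/2}).$$
By (3.11) and Lemma 2.2(ii), $\limsup_NN^{-1}\sum_{k\le N}b_k^i\le0$. Substituting $\|z_k^i-x\|^2=\|z_k^i-p\|^2-2b_k^i+R^2$ into (3.3), we obtain
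$$\sum_{i=0}^m\frac1{N_i}\Big(W^i_{N_i}+\sum_{k=1}^{N_i}\|z_k^i-p\|^2\Big)\le\sum_{i=0}^m\frac1{N_i}\Big(R^2+2\sum_{k=1}^{N_i}b_k^i\Big).$$
The right side has upper limit at most $0$. All terms on the left are nonnegative, so they tend to $0$. Now (1.4) and (2.3) give $x_n\to p$, while (3.5) and (3.7) give the last assertion of the theorem. ∎

**Corollary 3.1.** *Assume (H1). Let $\Phi:C\to H$ be monotone and $K_1$-Lipschitz, and let $M$ be maximal monotone with $D(M)\subset C$. Let $S:C\to C$ be a pseudocontraction such that $I-S$ is $K_2$-Lipschitz, where $K_2\ge\frac12$. Suppose that $\Gamma=F(S)\cap\Omega\cap\mathrm{VI}(C,\Phi,M)\ne\emptyset$. Run (1.1)-(1.4) with $(\Phi_1,M_1)=(\Phi,M)$, $(\Phi_2,M_2)=(I-S,\mathcal N_C)$ and the steps (3.2). Then $x_n\to P_\Gamma x$ and, with $R=\mathrm{dist}(x,\Gamma)$,*
$$f(x_n)-f^*\le\frac{27LR^2}{N_0^2},\qquad r_1(x_n)\le\frac{13R}{\sqrt{N_1}},\qquad\|x_n-Sx_n\|\le\frac{25K_2R}{\sqrt{N_2}}.$$
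*The three left sides are $o(n^{-2})$, $o(n^{-1/2})$ and $o(n^{-1/2})$, respectively.*

*Proof.* Since $\mu_2\le1$, we have $u-\mu_2(u-Su)\in C$ for $u\in C$. Hence $r_2(u)=\mu_2\|u-Su\|$ and $\mathrm{VI}(C,\Phi_2,M_2)=F(S)$. Apply Theorem 3.1 with $m=2$. ∎

**Remark 3.1.** Every problem covered by Theorem 1.1 is covered by Corollary 3.1, with $K_1=1/\alpha$ and $K_2=2/(1-\kappa)$, and the limit is the same. The gains are as follows.

(i) Inverse strong monotonicity of $\Phi$, strictness of $S$ and the equality $D(M)=C$ are no longer required.

(ii) There are explicit last-iterate rates, including the accelerated rate for $f$.

(iii) Each bound involves only the evaluation count of its own problem, however small the other counts are.

(iv) No projection onto $C_n\cap Q_n$ is needed.

These rates belong to the new algorithm. We make no claim about the speed of the iteration in Theorem 1.1.

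**Remark 3.2.** The constants $L$ and $K_i$ need not be known if values of $f$ are available. Start with arbitrary steps $\sigma_i>0$, and call the computation of $x_n$ from the state at time $(n-1)^3$ a sweep. If (ii) or (iii) fails during a sweep, halve the offending step and repeat that sweep.

A step no larger than its value in (3.2) never fails. Hence Theorem 3.1 applies with $\mu_0=\min\{\sigma_0,\frac1{2L}\}$ and $\mu_i=\min\{\sigma_i,\frac1{4K_i}\}$. Over the entire run there are at most $\lceil\log_2^+(\sigma_0L)\rceil+\sum_{i\ge1}\lceil\log_2^+(2\sigma_iK_i)\rceil$ repetitions, where $\log_2^+=\max\{\log_2,0\}$.

## 4. APPLICATIONS

We first determine the cost of each problem, and then remove the assumption $\Omega\cap Z\neq\emptyset$. In this section $\lambda_k^i=\mu_i=\frac1{2K_i}$ for $i\ge1$.

We use the following classical lower bound [14]; its sharp form is in [6]. There is an absolute constant $c>0$ with this property. For $L,R>0$, $N\ge0$, $d$ sufficiently large, and any deterministic method using at most $N$ evaluations of $(f,\nabla f)$ on $\mathbf R^d$, some convex $f$ with $L$-Lipschitz gradient and a minimizer within distance $R$ of the starting point forces an objective error of at least $cLR^2/(N+1)^2$.

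**Theorem 4.1.** *Fix positive numbers $L,K_i,R,\varepsilon,\delta_i$ $(1\le i\le m)$. Consider all problems satisfying (H1), (H2), $\Gamma\neq\emptyset$ and $\mathrm{dist}(x,\Gamma)\le R$. Call $\hat x\in C$ accurate if $f(\hat x)-f^*\le\varepsilon$ and $r_i(\hat x)\le\delta_i$ for all $i$.*

(a) *The iterate $x_1$ of (1.1)-(1.4) with the steps (3.2) is accurate if*
$$\nu_0=\Big\lceil3R\sqrt{(m+1)L/\varepsilon}\Big\rceil,\qquad\nu_i=\big\lceil50(m+1)R^2/\delta_i^2\big\rceil\quad(i\ge1).\tag{4.1}$$

(b) *Let $\dim H=\infty$. A deterministic method that always returns an accurate point needs, in the worst case, at least $R\sqrt{cL/\varepsilon}-1$ evaluations of $(f,\nabla f)$. For each $i$ it needs, in the worst case, at least $R^2/(64\delta_i^2)-1$ evaluations of $\Phi_i$. Each bound holds even if all the other data are known completely.*

*Proof.* Part (a) follows from (3.1). For the first bound in (b), take $C=H$ and $\Phi_i=M_i=0$, and compose the functions in the classical lower bound with an orthogonal projection of $H$ onto $\mathbf R^d$.

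For the second bound we use a shift operator and a resisting oracle, as in [14, 17], with one extra coordinate. Suppose that the method evaluates $\Phi_i$ at most $N$ times. By adding queries, we may assume that it does so exactly $N$ times. Write $H=H'\times\mathbf R$ and put
$$\rho=\frac R{\sqrt{N+1}},\qquad C=\{(w,t):t\ge0\},\qquad x=0,\qquad f(w,t)=\frac{2\varepsilon t}\rho .$$
For orthonormal $q_1,\dots,q_{N+1}\in H'$, define $S:C\to C$ by
$$S(w,t)=\Big(\rho q_1+\sum_{j=1}^N\langle w,q_j\rangle q_{j+1},\ \big|\rho-\langle w,q_{N+1}\rangle\big|\Big).$$
Bessel's inequality shows that $S$ is nonexpansive. The point $(\rho\sum_{j\le N+1}q_j,0)$ has norm $R$, is fixed by $S$ and minimizes $f$ on $C$. Let $\Phi_i=\frac{K_i}2(I-S)$, let $\Phi_j=0$ for $j\ne i$, and let every $M_j$ be $\mathcal N_C$. This problem belongs to the class, and $r_i(u)=\frac14\|u-Su\|$. Evaluating $\Phi_i$ is equivalent to evaluating $S$.

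We choose the vectors $q_j$ while the method runs. At the $j$-th query $(w_j,t_j)$, take a unit vector $q_j$ orthogonal to $w_1,\dots,w_j,q_1,\dots,q_{j-1}$, and report as the value of $S$
$$\Big(\rho q_1+\sum_{l<j}\langle w_j,q_l\rangle q_{l+1},\ \rho\Big).$$
For the output $\hat x=(w_{N+1},t_{N+1})$, choose $q_{N+1}$ by the same rule. Since $w_j\perp q_l$ for $l\ge j$, all the answers agree with the resulting mapping $S$.

The last coordinate of $S\hat x$ is $\rho$, whereas $f(\hat x)\le\varepsilon$ forces $t_{N+1}\le\rho/2$. Therefore $\delta_i\ge r_i(\hat x)\ge\rho/8$, which is the asserted bound. ∎

**Remark 4.1.** For fixed $m$, one run thus attains all $m+1$ lower bounds up to constant factors, for arbitrary and unrelated tolerances. The hard problems use only nonexpansive and inverse strongly monotone mappings, so the stronger hypotheses of Theorem 1.1 permit no better orders. These problems depend on $N$, so they do not conflict with the little-$o$ rates on a fixed problem. We do not claim that the dependence on $m$ is optimal.

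We now allow $\Omega\cap Z$ to be empty and weaken (H1) to the following condition.

**(H1′)** $f:C\to\mathbf R$ is convex, and there are $f':C\to H$, $\theta\in[0,1]$ and $L_\theta>0$ such that
$$0\le f(u)-f(w)-\langle f'(w),u-w\rangle\le L_\theta\|u-w\|^{1+\theta}\qquad(u,w\in C).$$

This covers Hölder continuous gradients and, for $\theta=0$, bounded subgradients. As before, $f$ is weakly lower semicontinuous on $C$.

Given $\ell\in\mathbf R$, the *level variant* of the algorithm sets $d_k^0=0$ and, for $s\in I_k^0$, replaces $P_C$ in (1.1) by the projection onto
$$C_k=\{w\in C:f(u_k^0)+\langle f'(u_k^0),w-u_k^0\rangle\le\ell\}.$$
Obtaining acceleration from such cuts, without knowledge of the smoothness, is an idea of Lan [10].

**Theorem 4.2.** *Assume (H1′), (H2) and $\Gamma_\ell=\{u\in Z:f(u)\le\ell\}\ne\emptyset$. Put $R=\mathrm{dist}(x,\Gamma_\ell)$. For arbitrary frequencies, the level variant satisfies $x_n\to P_{\Gamma_\ell}x$ and*
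$$f(x_n)-\ell\le\frac{L_\theta\,(18(m+1)R^2)^{(1+\theta)/2}}{N_0^{(1+3\theta)/2}},\qquad r_i(x_n)^2\le\frac{50(m+1)R^2}{N_i}.\tag{4.2}$$
*In particular, if $\min_Zf$ is attained and is used as $\ell$, then $\{x_n\}$ converges strongly to the minimizer of $f$ on $Z$ nearest to $x$.*

*Proof.* Let $p=P_{\Gamma_\ell}x$. Each $C_k$ is closed and convex and contains $p$. So the variant is well defined, and Steps 1 and 3 of the proof of Theorem 3.1 apply unchanged.

Take $i=0$ and $N=N_0$. Since $d_k=0$, we have $W_N\ge\sum_{k\le N}k\|z_k-z_{k-1}\|^2\ge0$. Hence (3.12) holds, and so do the residual bounds.

By convexity $z_k\in C_k$. Thus (3.6), with $f'$ in place of $\nabla f$, holds with $l_k(z_k)\le\ell$. Summing it and using $\tau_k\le3/k$, we get
$$\begin{aligned}N^3(f(x_n)-\ell)&\le L_\theta\sum_{k=1}^Nk^{3(1-\theta)/2}\big(9k\|z_k-z_{k-1}\|^2\big)^{(1+\theta)/2}\\&\le L_\theta N^{1+3(1-\theta)/2}\,(9W_N/N)^{(1+\theta)/2},\end{aligned}$$
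where the second line uses concavity of $t^{(1+\theta)/2}$. With (3.12), this proves (4.2).

Consequently every weak cluster point of the bounded sequence $\{x_n\}$ lies in $\Gamma_\ell$. So (3.11) holds, and Step 5 gives $x_n\to p$. ∎

When the optimal value is unknown, we bisect on the level, as in the level-set methods [1, 20]. We assume that we can project onto the intersection of $C$ with a half-space, or detect that this intersection is empty.

**Theorem 4.3.** *Assume (H1′) and (H2), with known constants. Let $R>0$ be given such that $Z_R=\{u\in Z:\|u-x\|\le R\}\ne\emptyset$. For $\varepsilon,\delta_1,\dots,\delta_m>0$, take $\nu_1,\dots,\nu_m$ from (4.1), and put*
$$\nu_0=\Big\lceil\Big(\frac{2L_\theta(18(m+1)R^2)^{(1+\theta)/2}}\varepsilon\Big)^{2/(1+3\theta)}\Big\rceil,\qquad T=1+\Big\lceil\log_2^+\frac{4R\|f'(x)\|+2L_\theta R^{1+\theta}}\varepsilon\Big\rceil .$$
*Then a point $\hat x\in C$ with*
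$$f(\hat x)\le\min_{Z_R}f+\varepsilon,\qquad r_i(\hat x)\le\delta_i\quad(1\le i\le m)$$
*can be computed with at most $T(\nu_0+1)+1$ evaluations of $(f,f')$, $T(2\nu_i+1)$ evaluations of $\Phi_i$ and $T(\nu_i+1)$ resolvents of $M_i$.*

*Proof.* The minimum $f_R=\min_{Z_R}f$ is attained, by weak compactness. By (H1′) it lies between
$$\ell^-=f(x)-R\|f'(x)\|\quad\text{and}\quad\ell^+=f(x)+R\|f'(x)\|+L_\theta R^{1+\theta}.$$
A trial at level $\ell$ computes $x_1$ by the level variant. Call it successful if none of the sets $C_k$ used is empty, $f(x_1)\le\ell+\varepsilon/2$, and $r_i(x_1)\le\delta_i$ for all $i$. By Theorem 4.2, every trial with $\ell\ge f_R$ succeeds.

First make a trial at $\ell^+$. Then repeatedly try the midpoint of $[\ell^-,\ell^+]$, and let it replace $\ell^+$ after a success and $\ell^-$ after a failure. At all times $\ell^-\le f_R$, and the trial at $\ell^+$ has succeeded.

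After at most $T$ trials in all, $\ell^+-\ell^-\le\varepsilon/2$. The output $\hat x$ of the trial at $\ell^+$ then has the required residuals, and $f(\hat x)\le\ell^++\varepsilon/2\le f_R+\varepsilon$. The stated counts include the success tests and the initial evaluation at $x$. ∎

**Remark 4.2.** The objective estimate in Theorem 4.3 is one-sided, since $\hat x$ need not belong to $Z$. For $\theta=1$ and $L_\theta=L/2$, the problems of Theorem 4.1 are special cases. So, for fixed $m$ and deterministic methods in infinite dimension, the counts for $f$ and $\Phi_i$ are optimal up to a constant multiple of $T$. We do not know whether this logarithmic factor can be removed.
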